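# The Alignment Complexity of Domain Adaptive Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many tasks two agents must both demonstrate, without pairing, before one can imitate the other zero-shot on new tasks. Kim et al. (2020) measured this *alignment complexity* empirically and left the design of a minimal task set open. We determine its worst-case order. Our setting has a known expert domain with $k$ actions and any standard Borel state space, an unknown self domain that approximately reduces to it, a coverage condition, and target rewards that add a state reward to an action cost. Let $I$ be the mutual information between consecutive states and $\alpha$ the probability that two draws of the next state coincide. Fix $k$, the discount, a small target regret and the coverage constant, and allow errors that are inverse polynomial in $I$. Then $\Theta(\log I+\alpha I)$ deterministic tasks, together with one random-action task, are sufficient and in the worst case necessary. For $\alpha\le 1/I$ the number is $(1+o(1))\log_k I$. Thus $O(\log\log|S|)$ tasks suffice for such noisy finite domains, and $O(\log d)$ for bounded $d$-dimensional dynamics with a fixed level of Gaussian noise. The upper bound holds for every state map with small imitation and transition matching loss. The lower bound holds for every learner.

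## 1. Introduction

A learner who watches a teacher with a different body must first work out which of its own states correspond to the teacher's. A few shared exercises may be enough for this, after which new skills can be copied directly. Early methods for cross-domain imitation learned the correspondence from paired, time-aligned demonstrations (Gupta et al., 2017). Kim et al. (2020) showed experimentally that pairing can be dropped. Their algorithm, GAMA, learns state and action maps by imitating a set of alignment tasks and matching distributions of transitions.

Their theory relates the GAMA objective to MDP reductions one task at a time, for deterministic dynamics. It does not say when maps fitted on some tasks work on others, and they close by asking how to design a minimal alignment task set. This is the central cost of the approach, because each alignment task must be demonstrated in both bodies.

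A counting argument suggests that the cost is high. A deterministic task reveals one of $k$ actions at each state, so naming every state takes $\log_k|S|$ tasks, a number linear in the state dimension. We show that noise in the dynamics makes exponentially fewer tasks enough. A noisy state has many possible successors, and each successor can report a different bit about it. Transition matching forces the learned map to respect all of these reports.

Our contributions are as follows. They assume approximate alignability and coverage, and concern the target tasks defined in Section 2.

1. We determine the *worst-case alignment complexity*, $\Theta(\log I+\alpha I)$, with the exact leading constant when $\alpha\le1/I$ (Theorem 1).
2. We give a *transfer guarantee for every approximate minimizer* of a GAMA loss on designed tasks. It allows stochastic dynamics, continuous states and inexact alignability, and needs no smoothness or invertibility (Theorem 2).
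3. We show that *design and transition matching are both needed*. If the alignment tasks are taken from the target class, or only state-action marginals are matched, the worst case is $\Omega(I)$ tasks (Theorem 3 and Proposition 1).
4. For exactly alignable domains and a finite class containing the true map, we *replace adversarial training by classification and regression*, with polynomial sample complexity (Theorem 4).

## 2. Domain Adaptive Imitation Learning with Designed Tasks

The expert domain $y$ has a standard Borel state space $S$, actions $A=\{1,\dots,k\}$ with $k\ge2$, and a transition kernel $P$. We write $PV(u,a)=\int V\,dP(\cdot|u,a)$. The self domain $x$ has a standard Borel state space $X$, a finite action set $A_x$, a kernel $P_x$ and an initial distribution $\eta_x$. All maps are measurable, $\log$ is the natural logarithm, and $\mathrm{TV}(p,q)=\sup_E|p(E)-q(E)|$.

An *alignment task set* consists of a neutral task and $N\ge1$ deterministic tasks. The neutral task, numbered $0$, has constant reward, and its demonstrator acts uniformly at random. Task $i\ge1$ is given by a map $c_i:S\to A$. Its reward is $\mathbb 1[a=c_i(u)]$, so $c_i$ is its unique optimal policy.

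Let $\mu$ be the state distribution of the expert's neutral demonstrations, and $\nu_i$ that of the self demonstrations of task $i$. Any convention for averaging over time may be used. The designer of the tasks knows $(P,\mu)$ and knows nothing about $x$.

**Definition 1.** Draw $u\sim\mu$ and a uniform action $a$, and then draw $u',u''$ independently from $P(\cdot|u,a)$. Let $\sigma$ be the law of $(u,a,u')$. The expert domain has **parameters** $(I,\alpha)$, where $I\ge1$ and $\alpha\in[0,1]$, if
$$\mathrm I(u;u'\mid a)\le I,\qquad \Pr[u'=u'']\le\alpha .$$

In words, $I$ bounds how much a state tells about its successor, and $\alpha$ measures how concentrated the successor is. Finite domains have mutual information at most $\log|S|$. Atomless noise gives $\alpha=0$, and deterministic dynamics give $\alpha=1$.

**Assumption 1 (alignability with error $\xi$).** There are unknown maps $\phi:X\to S$, $\psi:A_x\to A$ and $g^*:A\to A_x$, with $\psi\circ g^*=\mathrm{id}$, such that:

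- (a) $\mathrm{TV}\big(\phi_\#P_x(\cdot|s,b),\,P(\cdot|\phi(s),\psi(b))\big)\le\xi$ for all $(s,b)$.
- (b) The neutral self demonstrator plays $g^*(a)$ with $a$ uniform, and $\mathrm{TV}(\phi_\#\nu_0,\mu)\le\xi$.
- (c) $\sum_{i\ge1}\Pr_i[b\ne g^*(c_i(\phi(s)))]\le\xi$, where $\Pr_i$ is the law of a state-action pair $(s,b)$ in the self demonstrations of task $i$.

Part (a) is an approximate MDP homomorphism (Ravindran & Barto, 2002). For deterministic dynamics and $\xi=0$, it is the dynamics condition of Kim et al. applied to the neutral task. The self state may contain arbitrary extra joints, memory or distractors.

**Assumption 2 (coverage with constant $C\ge1$).** Let $\nu'$ be the law of the next state in a neutral self transition. Let $d^\pi$ be the normalized discounted state occupancy of a self policy $\pi$ started from $\eta_x$.

- (a) $\nu'\le C\nu_i$ for all $i\ge1$.
- (b) $d^\pi\le C\nu_0$ for all stationary $\pi$.

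This is a concentrability condition of the kind used in batch reinforcement learning (Chen & Jiang, 2019). For example, suppose that demonstrations last $H$ steps from $\eta_x$, and that under every policy the state distribution at every time is at most $C_0\eta_x$. Then both parts hold with $C=C_0H$, whichever tasks are chosen. We use part (b) only for the adapted policy.

**Definition 2.** For $f:X\to S$ and $g:A\to A_x$, let $\sigma_{f,g}$ be the law of $(f(s),a,f(s'))$, where $s\sim\nu_0$, $a$ is uniform and $s'\sim P_x(\cdot|s,g(a))$. The **alignment loss** is
$$L(f,g)=\sum_{i=1}^N\Pr\nolimits_i\big[b\ne g(c_i(f(s)))\big]+\mathrm{TV}(\sigma_{f,g},\sigma).$$

These are GAMA's two terms, with imitation measured by error probability and transitions matched on the neutral task only. No paired data enter. The true maps have $L(\phi,g^*)\le3\xi$.

The target tasks are *outcome tasks*. These have rewards $R(u,a)=r(u)+h(a)\in[0,1]$, with $r$ and $h$ arbitrary, and discount $\gamma\in(0,1)$. Reaching a goal under a control cost is an example. The corresponding self reward is $R(\phi(s),\psi(b))$. Given an expert policy $\pi^*$ that is optimal at every state, the *adapted policy* is $g\circ\pi^*\circ f$. Writing $J$ for the discounted return in $x$, we define $\mathrm{Reg}(\pi)=(1-\gamma)(\sup_{\pi'}J(\pi')-J(\pi))$.

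**Definition 3.** Fix $k,\gamma,C$ and $\varepsilon$. A task set is **$\tau$-sufficient** if, for every self domain satisfying Assumptions 1 and 2 with $\xi\le\tau$, every $(f,g)$ with $L(f,g)\le\tau$ has regret at most $\varepsilon$ on every outcome task. The **alignment complexity** $N^*(I,\alpha)$ is the least $N$ such that every expert domain with parameters $(I,\alpha)$ has an $I^{-4}$-sufficient task set with $N$ deterministic tasks.

Any fixed exponent larger than $4$ gives the same results.

## 3. Sufficient Alignment Task Sets

We begin with the main result. All proofs are in Appendix B.

**Theorem 1.** *Fix $k\ge2$, $\gamma\in(0,1)$, $C\ge k$ and $0<\varepsilon<\gamma/16$. For all large $I$ and all $\alpha\in[0,1]$,*
$$N^*(I,\alpha)=\Theta(\log I+\alpha I).$$
*If $\alpha\le1/I$, then*
$$\log_kI-\log_k\log I-O(1)\ \le\ N^*(I,\alpha)\ \le\ \log_kI+O(1).$$
*The implied constants depend only on $k,\gamma,C,\varepsilon$.*

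The upper bound does not always recover $\phi$, since some parts of a state have no effect on the future. It recovers a state with nearly the same consequences, in the following sense.

**Definition 4.** The **prediction error** of a state map $f$ is
$$\mathrm{Err}(f)=\sup_{V:S\to[-1,1]}\ \mathbb E\big(PV(\phi(s),a)-PV(f(s),a)\big)^2,$$
where $s\sim\nu_0$ and $a$ is uniform. If $f$ is randomized, the expectation includes its randomness.

**Theorem 2.** *For every expert domain with parameters $(I,\alpha)$ and every integer $m\ge1$, there is a task set, depending only on $(P,\mu,m)$, with*
$$N\le k+\Big\lceil\frac{\log(6m)+2\alpha m}{\log k}\Big\rceil$$
*and the following property. Under Assumptions 1 and 2(a), every $(f,g)$ with $L(f,g)+\xi<1$ has $g=g^*$ and*
$$\mathrm{Err}(f)\le64\sqrt{I/m}+64\,kC\,m^3\,\big(L(f,g)+\xi\big).$$

In words, one task set serves all self domains, all approximate minimizers and all bounded value functions. The construction has three steps.

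First, we choose $m$ binary functions of the next state, called *probes*. Whenever some value function is poorly predicted by the existing probes, adding it yields information about the next state. The total available information is $I$, so $O(I)$ probes suffice.

Second, we divide $S$ into blocks, and each state reports only the probes assigned to its block. A diffuse transition can land in many blocks, so the law of the next report carries many probes. When $\alpha\le1/m$ there are only $O(m)$ possible reports, and the actions of $\log_km+O(1)$ tasks can spell them out.

Third, we use the squared error in predicting the next report as a discriminator. Transition matching forces $f(s)$ to predict about as well as $\phi(s)$. Squared error has a unique optimal prediction, so the two predictions must nearly agree.

Small prediction error gives zero-shot transfer.

**Lemma 1.** *Under Assumptions 1 and 2(b), for every outcome task and every possibly randomized state map $f$,*
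$$\mathrm{Reg}(g^*\circ\pi^*\circ f)\le\frac{\sqrt{kC\,\mathrm{Err}(f)}+2\xi}{1-\gamma}.$$

**Corollary 1.** *Let $\varepsilon\in(0,1)$, $\varepsilon_0=(1-\gamma)^2\varepsilon^2/(4kC)$ and $m=\lceil(128/\varepsilon_0)^2I\rceil$. The task set of Theorem 2 is $\tau$-sufficient for $\tau=\varepsilon_0/(256kCm^3)$. If $\alpha\le1/m$, its size is*
$$N\le k+\log_kI+O\Big(\log_k\frac{kC}{(1-\gamma)\varepsilon}\Big).$$

In this regime, coverage, horizon and accuracy affect the number of tasks only logarithmically.

## 4. Necessary Alignment Tasks

The next theorem applies to every learner, including one that knows the dynamics of both domains and has unlimited demonstrations.

**Theorem 3.** *For $I\ge3$ and $\alpha\in[0,1]$, there is an expert domain with parameters $(I,\alpha)$ and the following property. Let $\tau\in(0,1]$, and take any $N$ deterministic tasks satisfying at least one of these conditions:*

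- *(i) $2(k+1)N\log k\le\alpha I$.*
- *(ii) $(k+1)\,k^N\log(2+Nk^{N+1}/\tau)\le I$.*
- *(iii) $(k+1)N\log k\le I$, and each $c_i$ is the optimal policy of an outcome task, with ties broken by a fixed order on actions.*

*Then there are two instances of Assumptions 1 and 2, with $\xi\le\tau$ and $C=k$, that have identical dynamics and identical laws of demonstrations. There is also an outcome task on which every self policy has regret at least $\gamma/16$ in one of the two instances. In cases (i) and (iii) one can take $\xi=0$.*

Cases (i) and (ii) give the two terms of Theorem 1. Case (iii) shows that alignment tasks taken from the target class can be exponentially worse than designed ones. Matching marginals in place of transitions incurs the same loss.

**Proposition 1.** *Take the domain of Theorem 3 with $\alpha>0$, and let $x=y$ and $\phi=\mathrm{id}$. For any deterministic tasks with $N\log k\le I$, there is a bijection $f$ that preserves every $c_i$ and the state-action distribution of every alignment task, but has regret at least $\gamma/16$ on some outcome task.*

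## 5. Supervised MDP Alignment

The proof of Theorem 2 uses a fixed discriminator, so adversarial training can be avoided. The construction provides a report $Y:S\to\mathbb R^m$ and its conditional mean $F(u,a)=\int Y\,dP(\cdot|u,a)$. The task set consists of the $k$ *constant tasks* $c\equiv a$ and of *code tasks* whose actions at $u$ encode $Y(u)$.

Let $p_u$ be the Gaussian law on $\mathbb R^{mk}$ with mean $(F(u,a))_{a\in A}$ and identity covariance. Let $\mu(\cdot|\zeta)$ be the posterior of $u\sim\mu$ given $\zeta\sim p_u$.

> **Algorithm 1: Supervised MDP Alignment**
>
> **Input:** a class $\mathcal F$ of state maps, and $n$ independent self samples per task.
>
> 1. Set $g(a)$ to the action demonstrated in the constant task $a$.
> 2. For each code task $i$, choose $f_i\in\mathcal F$ such that $g\circ c_i\circ f_i$ fits all its samples.
> 3. For each neutral transition $(s,g(a),s')$, decode $\hat Y(s')$ from the actions $c_i(f_i(s'))$. Use $0$ if they do not form a codeword.
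> 4. Choose $\hat f\in\mathcal F$ minimizing $\sum\|F(f(s),a)-\hat Y(s')\|^2$ over these transitions.
> 5. Return $g$ and the randomized map $\tilde f$ that, given $s$, draws $\zeta\sim p_{\hat f(s)}$ and then a state from $\mu(\cdot|\zeta)$.

**Theorem 4.** *Use the task set of Theorem 2. Suppose that Assumption 1 holds with $\xi=0$, that Assumption 2(a) holds, and that $\mathcal F$ is finite and contains $\phi$. Put $\lambda=\log(4N|\mathcal F|/\delta)/n$. With probability at least $1-\delta$, Algorithm 1 returns $g=g^*$ and*
$$\mathrm{Err}(\tilde f)\le16\sqrt{I/m}+6\sqrt{km^3\big(CN\lambda+\sqrt\lambda\big)} .$$

With Assumption 2(b) and Lemma 1, it follows that $\mathrm{poly}(I,k,C,\frac1{1-\gamma},\frac1\varepsilon)\log(|\mathcal F|/\delta)$ samples give regret $\varepsilon$ on all outcome tasks simultaneously. This is a statistical guarantee. We make no claim about the running time of the design or of the fitting steps.

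**Related Works:** The problem, the composite policy and the two terms of the loss are due to Kim et al. (2020). Later methods learn from observations (Raychaudhuri et al., 2021), compare metric structure (Fickinger et al., 2022), use a few target demonstrations (Chu et al., 2026), or match observation statistics under shared actions (Mahajan et al., 2026). The closest guarantee for imitation that we know is that of Zweig & Bruna (2020), who recover a permutation between finite MDPs under a spectral condition.

In static domain translation, measure-preserving automorphisms obstruct identification (Moriakov et al., 2020). They can be excluded by matching diverse conditionals (Shrestha & Fu, 2024), by a sparse Jacobian and one paired sample (Shrestha et al., 2026), or by a shared metric without symmetries (Syrota et al., 2026). Botvinick-Greenhouse & Yang (2026) identify a diffeomorphism from a number of densities linear in the dimension. We know of no earlier bound on the number of alignment tasks for general stochastic domains, nor of a matching lower bound.

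Our proofs adapt several known ideas. Probe selection is an information increment argument (Tao, 2006; Montanari, 2008; Raghavendra & Tan, 2012). Describing states by predictions comes from predictive state representations (Littman et al., 2001) and value equivalence (Grimm et al., 2020). Letting each sample report a small part of a long vector is familiar from communication-constrained inference (Acharya et al., 2020). Du et al. (2019) decode latent states by regression. Lemma 1 is a performance difference argument (Kakade & Langford, 2002), and Theorem 5 below is in the spirit of Krieger's (1970) generator theorem.

## 6. Examples

The first two examples fix $k,\gamma,C,\varepsilon$ as in Theorem 1.

**Finite domains.** If $\alpha\le1/\log|S|$, then $\log_k\log|S|+O(1)$ tasks suffice. Transitions spread uniformly over at least $\log|S|$ successors meet this condition. The domains of Theorem 3 show that the leading term cannot be improved. Without a condition on $\alpha$, the worst case is $\Theta(\log|S|)$.

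**Gaussian noise.** Let $u'=G(u,a)+\varsigma w$ in $\mathbb R^d$, where $w$ is standard Gaussian, $\varsigma>0$ is fixed, and $G$ is any measurable map with $\|G\|^2\le d$. Then $\alpha=0$, and the Gaussian channel bound limits the mutual information to $\frac d2\log(1+\varsigma^{-2})$. Hence $\log_kd+O(1)$ tasks suffice.

**Recovering the state itself.** Let $S\subseteq[-1,1]^d$, and let $\bar u(u,a)$ be the mean next state. Suppose that $\mathbb E_a\|\bar u(u,a)-\bar u(v,a)\|^2\ge c^2\|u-v\|^2$ for all $u,v$. Taking each coordinate as $V$ in Definition 4 gives
$$\tfrac1d\,\mathbb E_{\nu_0}\|f(s)-\phi(s)\|^2\le\mathrm{Err}(f)/c^2 .$$

**Deterministic domains that explore.** The term $\alpha I$ is a worst case over domains. In the deterministic setting considered by Kim et al., it disappears when random actions visit enough states.

**Theorem 5.** *Let $S$ be finite and $P$ deterministic. Let $q$ be the probability that $T$ uniform actions from $u_0\sim\mu$ visit fewer than $m$ distinct states. There is a task set with $N=k+1$ and the following property. If Assumptions 1 and 2(a) hold, $\nu'=\nu_0$, and $L(f,g)+\xi<1$, then $g=g^*$ and*
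$$\nu_0(f\ne\phi)\le q+|S|\,k^{-m/2}+2(T+1)\,C\,\big(L(f,g)+\xi\big).$$

Taking $m\ge2\log_k(|S|/\delta)$ makes the middle term at most $\delta$.

## 7. Discussion and future work

Under alignability and coverage, two numbers govern the worst-case number of alignment tasks: the information carried by a transition and its collision probability. Matching one-step transitions already attains the optimal order, since Theorem 3 also applies to learners that see whole trajectories.

The results have limits. The design uses the expert model, and we have not optimized the polynomial factors. Actions are finite, and the coverage constant can be large in practice. The lower bound counts deterministic tasks, and does not cover demonstrators that encode information in finely tuned action probabilities. Future work could learn the probes from expert data, treat continuous actions, or determine the best task set for an individual domain.

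---

# Supplementary Materials

## A. High-level Comparison to Prior Guarantees

| Work | Setting | Number of tasks or distributions |
|---|---|---|
| Kim et al. (2020) | Deterministic MDP reductions | No bound |
| Zweig & Bruna (2020) | Finite MDPs related by a permutation, with a spectral condition | One Markov chain |
| Botvinick-Greenhouse & Yang (2026) | Diffeomorphisms, no dynamics | Linear in the dimension |
| This work | Approximate reductions of Borel domains, with coverage and outcome tasks | $\Theta(\log I+\alpha I)$ in the worst case |

## B. Proofs

We use two standard facts. A function with values in an interval of length $\Lambda$ has expectations under $p$ and $q$ that differ by at most $\Lambda\,\mathrm{TV}(p,q)$. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

### B.1 Proof of Theorem 2

We first prove three lemmas about the expert domain. In them, $(u,a,u',u'')$ are as in Definition 1.

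**Lemma 2.** *If $B$ is a positive integer with $\alpha B\le1$, there is a map $\beta:S\to\{1,\dots,B\}$ with $\Pr[\beta(u')=\beta(u'')]\le3/B$.*

*Proof.* A standard Borel space has a refining sequence of finite partitions that separates points. Along it, the probability that $u'$ and $u''$ share a cell decreases to $\Pr[u'=u'']\le1/B$. Choose a partition for which this probability is at most $2/B$. Give each cell an independent uniform value of $\beta$. The expected collision probability is at most $2/B+1/B$, so some assignment works. ∎

**Lemma 3.** *For every $m\ge1$ there is a map $Y:S\to\mathbb R^m$, with $\|Y\|^2\le m^3$ and at most $6me^{2\alpha m}$ values, that has the following property. Put $F(u,a)=\int Y\,dP(\cdot|u,a)$. Let $Z=(F(u,a')+G_{a'})_{a'\in A}$, where $G$ is an independent standard Gaussian vector in $\mathbb R^{mk}$. Then*
$$\Delta:=\sup_{V:S\to[-1,1]}\mathbb E\,\mathrm{Var}\big(PV(u,a)\mid a,Z\big)\le8\sqrt{I/m}.$$

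*Proof.* Let $B=\min(m,\lfloor1/\alpha\rfloor)$, with $B=m$ if $\alpha=0$. Take $\beta$ from Lemma 2. For $t=1,\dots,m$ we choose a probe $V_t:S\to\{-1,1\}$ and a block $j_t$, and set
$$Y_t(w)=B\,V_t(w)\,\mathbb 1[\beta(w)=j_t],\qquad Z_t=\big(PY_t(u,a')+G_{t,a'}\big)_{a'\in A}.$$
Clearly $\|Y\|^2\le mB^2\le m^3$. Define $\Delta_t$ like $\Delta$, with $Z_{\le t}$ in place of $Z$. Then $\Delta_t$ is nonincreasing in $t$.

Any $V:S\to[-1,1]$ is the average of $\mathrm{sign}(V-\theta)$ over $\theta\in[-1,1]$, and expected conditional variance is convex in $V$. The supremum is therefore unchanged if we restrict to $\{-1,1\}$-valued functions. Given the earlier choices, select $V_t$ with
$$\mathbb E\,\mathrm{Var}(PV_t(u,a)\mid a,Z_{<t})\ge\Delta_{t-1}/2 .$$
Then draw $j_t$ uniformly and independently of the earlier choices.

*One step.* Fix all choices up to and including $V_t$. For a candidate block $j$, write $Z_t^j$ for the resulting $Z_t$, and put
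$$F^j=B\int_{\beta=j}V_t\,dP(\cdot|u,a),\qquad R^j=F^j+G_{t,a},\qquad\kappa_j=\mathrm I(u';Z_t^j\mid a,Z_{<t}).$$
Note that $R^j$ is a function of $(a,Z_t^j)$, and that $\frac1B\sum_jF^j=PV_t(u,a)$. Let
$$W=V_t(u')-\mathbb E[V_t(u')\mid a,Z_{<t}].$$
Given $(u,a)$, the state $u'$ is independent of the Gaussian variables. Hence
$$\mathbb E[W\mid u,a,Z_{<t}]=PV_t(u,a)-\mathbb E[PV_t(u,a)\mid a,Z_{<t}].$$
Since $G_{t,a}$ has mean zero and is independent of $W$,
$$\frac1B\sum_j\mathbb E[WR^j]=\mathbb E[W\,PV_t(u,a)]=\mathbb E\,\mathrm{Var}(PV_t(u,a)\mid a,Z_{<t})\ge\frac{\Delta_{t-1}}2. \tag{1}$$

Apply Pinsker's inequality to the laws of $u'$ given $(a,Z_{<t},Z_t^j)$ and given $(a,Z_{<t})$. This gives
$$\mathbb E\big(\mathbb E[W\mid a,Z_{<t},Z^j_t]\big)^2\le2\kappa_j .$$
By Cauchy–Schwarz, $\mathbb E[WR^j]\le\sqrt{2\kappa_j\,\mathbb E(R^j)^2}$. Moreover $|F^j|\le B\,P(\beta=j|u,a)$, so
$$\frac1B\sum_j\mathbb E(R^j)^2\le1+B\Pr[\beta(u')=\beta(u'')]\le4 .$$
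Combining these bounds with (1), and applying Cauchy–Schwarz over $j$, we obtain
$$\Delta_{t-1}^2\le32\cdot\frac1B\sum_j\kappa_j. \tag{2}$$

*Summing the steps.* For each realization of the blocks, the chain rule and data processing give
$$\sum_t\mathrm I(u';Z_t\mid a,Z_{<t})=\mathrm I(u';Z\mid a)\le\mathrm I(u';u\mid a)\le I .$$
Averaging (2) over the blocks and using $\Delta\le\Delta_{t-1}$ yields $\mathbb E\Delta^2\le32I/m$.

*Counting values.* Let $n_j=\#\{t:j_t=j\}$. The map $Y$ takes at most $K=\sum_j2^{n_j}$ values, and
$$\mathbb EK=B(1+1/B)^m\le Be^{m/B}.$$
The random variable $\Delta^2/(32I/m)+K/(Be^{m/B})$ has mean at most $2$. Some realization therefore has both $\Delta^2\le64I/m$ and $K\le2Be^{m/B}$. Finally $m/B\le1+2\alpha m$, so $K\le6me^{2\alpha m}$. ∎

Fix this $Y$. The law of $Z$ given $u$ is the Gaussian $p_u$ of Section 5. Put
$$\rho(u,v)^2=\sum_{a}\|F(u,a)-F(v,a)\|^2 .$$
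Pinsker's inequality gives $\mathrm{TV}(p_u,p_v)\le\rho(u,v)/2$.

**Lemma 4.** *For every $V:S\to[-1,1]$ there is a function $e:S\to[0,4]$ with $\int e\,d\mu\le\Delta$ such that, for all $u,v\in S$,*
$$\mathbb E_a\big(PV(u,a)-PV(v,a)\big)^2\le4\big(e(u)+e(v)+\rho(u,v)^2\big).$$

*Proof.* Define
$$\bar V(a,\zeta)=\int PV(w,a)\,\mu(dw|\zeta),\qquad e(u)=\mathbb E_a\int\big(PV(u,a)-\bar V(a,\zeta)\big)^2p_u(d\zeta).$$
Then $\int e\,d\mu\le\Delta$ by the definition of $\Delta$. If $\rho(u,v)>1$, the claim holds because its left side is at most $4$. Otherwise the measure $\min(p_u,p_v)$ has mass at least $1/2$. Integrate the inequality
$$(PV(u,a)-PV(v,a))^2\le2(PV(u,a)-\bar V(a,\zeta))^2+2(PV(v,a)-\bar V(a,\zeta))^2$$
against this measure, and average over $a$. ∎

**Proof of Theorem 2.** Use the $k$ constant tasks, and add $\lceil\log_k(6me^{2\alpha m})\rceil$ code tasks whose joint actions at $u$ form an injective encoding of $Y(u)$. Write $L=L(f,g)$.

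*The action map.* In the constant task $a$, the demonstrated action differs from $g(a)$ with probability at most $L$, and from $g^*(a)$ with probability at most $\xi$. Since $L+\xi<1$, we have $g(a)=g^*(a)$.

*The reports.* The map $g^*$ is injective. So if $c_i(f(s))\ne c_i(\phi(s))$, the demonstrated action disagrees with at least one of their images under $g^*$. Summing over the code tasks and using Assumption 2(a),
$$\nu'\big(Y\circ f\ne Y\circ\phi\big)\le C\sum_i\nu_i(c_i\circ f\ne c_i\circ\phi)\le C(L+\xi). \tag{3}$$

*The discriminator.* Let $\ell(v,a,w)=\|F(v,a)-Y(w)\|^2$. It takes values in $[0,\Lambda]$, where $\Lambda=4m^3$. Draw a neutral self transition $(s,g^*(a),s')$, and now write $u=\phi(s)$ and $v=f(s)$. Given $(s,a)$, also draw $w\sim P(\cdot|u,a)$. The conditional mean of $Y(w)$ is $F(u,a)$, so
$$D:=\mathbb E\|F(v,a)-F(u,a)\|^2=\mathbb E\,\ell(v,a,w)-\mathbb E\,\ell(u,a,w). \tag{4}$$
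Apply Assumption 1(a), then (3), and then the transition matching term of $L$:
$$\begin{aligned}
\mathbb E\,\ell(v,a,w)&\le\mathbb E\,\ell(v,a,\phi(s'))+\Lambda\xi\\
&\le\mathbb E\,\ell(v,a,f(s'))+\Lambda\xi+\Lambda C(L+\xi)\\
&\le\mathbb E_\sigma\ell+\Lambda(1+C)(L+\xi).
\end{aligned}$$
Assumption 1(b) gives $\mathbb E\,\ell(u,a,w)\ge\mathbb E_\sigma\ell-\Lambda\xi$. Hence $D\le12Cm^3(L+\xi)$.

*All value functions.* The laws of $u$ and $v$ are within $\xi$ and $L$ of $\mu$ in total variation, respectively. Also $\mathbb E\rho(u,v)^2=kD$. Lemma 4 therefore gives
$$\mathrm{Err}(f)\le8\Delta+16(L+\xi)+48kCm^3(L+\xi)\le64\sqrt{I/m}+64kCm^3(L+\xi).\qquad∎$$

### B.2 Proofs of Lemma 1 and Corollary 1

Let $V^*$ and $Q^*$ be the optimal value functions of the outcome task in $y$. Put $U=2(1-\gamma)V^*-1$, which takes values in $[-1,1]$. Then
$$Q^*(u,a)=r(u)+h(a)+\frac{\gamma\,(1+PU(u,a))}{2(1-\gamma)} .$$
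Suppose that $a$ is optimal at $v$ and $a^*$ is optimal at $u$. Since $Q^*(v,a^*)\le Q^*(v,a)$,
$$\begin{aligned}
V^*(u)-Q^*(u,a)&\le[Q^*(u,a^*)-Q^*(v,a^*)]-[Q^*(u,a)-Q^*(v,a)]\\
&\le\frac1{1-\gamma}\Big(\sum_{a'}\big(PU(u,a')-PU(v,a')\big)^2\Big)^{1/2}.
\end{aligned} \tag{5}$$
The terms in $r$ and $h$ cancel in the last step.

For any self policy $\pi$, telescope $V^*\circ\phi$ along its trajectory and apply Assumption 1(a). This gives
$$\Big|(1-\gamma)\big(\mathbb E_{\eta_x}V^*(\phi(s))-J(\pi)\big)-\mathbb E\big[V^*(\phi(s))-Q^*(\phi(s),\psi(b))\big]\Big|\le\frac\xi{1-\gamma},$$
where $(s,b)$ follows the normalized occupancy of $\pi$. The last expectation is nonnegative for every $\pi$. For the adapted policy, $\psi(b)$ is optimal at $f(s)$. By (5), Jensen's inequality and Assumption 2(b), that expectation is then at most $\sqrt{kC\,\mathrm{Err}(f)}/(1-\gamma)$. Subtracting the two estimates proves Lemma 1.

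With the choices in Corollary 1, each term in Theorem 2 is at most $\varepsilon_0/2$. Lemma 1 then bounds the regret by $\varepsilon/2+2\tau/(1-\gamma)\le\varepsilon$. The bound on $N$ follows by substituting $m$. ∎

### B.3 Proofs of Theorem 3 and Proposition 1

**The domain.** Let $n_0=\lfloor e^{2I}/4\rfloor$. Since $I\ge3$, we have $e^I\le n_0/2$. Let $\Omega=\{1,\dots,\lceil1/\alpha\rceil\}$, or $\Omega=[0,1]$ if $\alpha=0$, with its uniform measure. There are *choice states* $(z,\star,\omega)$ and *outcome states* $(z,a,\omega)$, where $z\in\{1,\dots,n_0\}$, $a\in A$ and $\omega\in\Omega$. A *fibre* is a set of states with the same first two coordinates. The dynamics are as follows.

- From $(z,\star,\omega)$, action $a$ leads to $(z,a',\omega')$ with $\omega'$ uniform. Here $a'=a$ with probability $1/2$, and otherwise $a'$ is uniform.
- From an outcome state, every action leads to a uniform choice state.

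Let $\mu$ give mass $1/2$ to each kind of state, uniformly within each kind. It is invariant under uniform actions, and we use it as the initial distribution. The collision probability is at most $\alpha$ because $\omega'$ is fresh. The mutual information is $\log2+\frac12\log n_0\le I$.

Under any policy and at any time, the state distribution equals $\mu$ on choice states. On outcome states it lies between $\mu/2$ and $k\mu$. Hence the self domain $x=y$ satisfies Assumption 2 with $C=k$, and also $\nu_i\le k\mu$.

For $\chi:\{1,\dots,n_0\}\to\{1,2\}$, consider the outcome task with reward $\mathbb 1[a'=\chi(z)]$ at $(z,a',\omega)$ and reward $0$ at choice states. A wrong action at a choice state loses exactly $\gamma/2$ in $Q^*$, and actions at outcome states lose nothing. Thus
$$\mathrm{Reg}(\pi)=\frac\gamma4\Pr[a\ne\chi(z)], \tag{6}$$
where the probability is under the occupancy of $\pi$ conditioned on choice states. Under this law $z$ is uniform.

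**Proof of Theorem 3.** Colour each state $u$ by $c(u)=(c_1(u),\dots,c_N(u))$. There are $K=k^N$ colours. The *type* of $z$ is the list of colour frequencies in its $k+1$ fibres. In case (ii), round these frequencies down to multiples of $1/M$, where $M=\lceil Nk^{N+1}/\tau\rceil$. In each case there are at most $e^I$ types:

- In case (i), $|\Omega|\le2/\alpha$, and there are at most $K^{(k+1)|\Omega|}\le e^I$ types.
- In case (ii), there are at most $(M+1)^{(k+1)K}\le e^I$ types.
- In case (iii), states in one fibre have the same transitions, and hence the same optimal actions for every outcome task. The colour is constant on fibres, so there are at most $K^{k+1}\le e^I$ types.

Pair up values of $z$ that have the same type, leaving at most one unpaired in each type. At least half of all values are paired. Write $\bar z$ for the partner of $z$, with $\bar z=z$ if $z$ is unpaired.

Define $\theta:S\to S$ to send each fibre of $z$ to the corresponding fibre of $\bar z$, preserving the uniform measure and matching colours as far as possible. For $\Omega=[0,1]$, this uses the fact that Borel sets of equal Lebesgue measure are isomorphic modulo null sets. Colours are preserved almost everywhere in cases (i) and (iii). In case (ii) they are preserved outside a fraction $K/M$ of each fibre. Each $P(\cdot|u,a)$ is a mixture of uniform measures on fibres and depends on $u$ only through its fibre. By the symmetry of the dynamics in $z$,
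$$\theta_\#P(\cdot|u,a)=P(\cdot|\theta(u),a),\qquad\theta_\#\mu=\mu .$$

In both instances take $x=y$ and $\psi=g^*=\mathrm{id}$, and let the self demonstrators play $c_i$. In the first instance $\phi=\mathrm{id}$, and in the second $\phi=\theta$. The dynamics and the laws of all demonstrations are identical. Parts (a) and (b) of Assumption 1 hold exactly in both. Part (c) holds exactly, except in the second instance of case (ii), where
$$\sum_i\nu_i(c_i\ne c_i\circ\theta)\le Nk\cdot K/M\le\tau .$$

Choose $\chi$ with $\chi(z)\ne\chi(\bar z)$ for every paired $z$. At a choice state, the correct self action is $\chi(z)$ in the first instance and $\chi(\bar z)$ in the second. By (6), the two regrets of any policy sum to at least $\frac\gamma4\cdot\frac12$. One of them is therefore at least $\gamma/16$. ∎

**Proof of Proposition 1.** Let $f$ fix the outcome states and apply a uniformly random permutation to each colour class of choice states. It preserves every $c_i$. It also preserves every task's state-action distribution, since each $\nu_i$ is uniform on choice states.

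Let $p(o,z)\le1/n_0$ be the fraction of choice states with colour $o$ and first coordinate $z$, and let $p(o)=\sum_zp(o,z)$. For a uniform choice state, $f$ leaves $z$ unchanged with probability
$$\sum_{o:\,p(o)>0}\ \sum_z\frac{p(o,z)^2}{p(o)}\le\frac K{n_0}\le\frac12 .$$
If $\chi$ is also uniformly random, the adapted action is wrong with probability at least $1/4$. By (6), some choice of $f$ and $\chi$ has regret at least $\gamma/16$. ∎

### B.4 Proof of Theorem 1

In Corollary 1 we have $m=\Theta(I)$ and $\tau=\Theta(I^{-3})$, which exceeds $I^{-4}$ for large $I$. Theorem 2 therefore gives
$$N^*(I,\alpha)\le\log_kI+O(1+\alpha I).$$

For the lower bound, apply Theorem 3 with $\tau=I^{-4}$. The pair $(f,g)=(\mathrm{id},\mathrm{id})$ has zero loss in both instances and produces the same adapted policy in both. Since $\varepsilon<\gamma/16$, no task set satisfying (i) or (ii) is $\tau$-sufficient. Case (i) gives
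$$N^*>\frac{\alpha I}{2(k+1)\log k}.$$
For large $I$, case (ii) holds whenever $k^N\le I/(7(k+1)\log I)$, because then $2+Nk^{N+1}I^4\le I^7$. Hence $N^*\ge\log_kI-\log_k\log I-O(1)$. The two lower bounds together give $N^*=\Omega(\log I+\alpha I)$. ∎

### B.5 Proof of Theorem 4

Step 1 returns $g^*$ almost surely, and step 2 is feasible because $\phi\in\mathcal F$. A map whose error on task $i$ exceeds $\lambda$ fits all $n$ samples with probability at most $e^{-n\lambda}$. By a union bound, with probability at least $1-\delta/2$ every $f_i$ has error at most $\lambda$. On this event, Assumption 2(a) gives
$$\nu'(\hat Y\ne Y\circ\phi)\le CN\lambda .$$

Condition on the samples used in step 2. The losses in step 4 are independent and lie in $[0,\Lambda]$, where $\Lambda=4m^3$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ all empirical risks are within $\Lambda\sqrt\lambda$ of their expectations. Replacing $\hat Y$ by $Y\circ\phi$ changes each expectation by at most $\Lambda CN\lambda$. Comparing $\hat f$ with $\phi$ and using (4),
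$$D=\mathbb E\|F(\hat f(s),a)-F(\phi(s),a)\|^2\le8m^3\big(CN\lambda+\sqrt\lambda\big).$$

Fix $V:S\to[-1,1]$ and write $u=\phi(s)$, which has law $\mu$. Suppose first that step 5 drew $\zeta$ from $p_u$. Its output $v$ and the state $u$ would then be independent and identically distributed given $\zeta$. This would give $\mathbb E(PV(u,a)-PV(v,a))^2\le2\Delta$. Drawing $\zeta$ from $p_{\hat f(s)}$ instead changes this expectation by at most
$$4\,\mathbb E\,\mathrm{TV}(p_u,p_{\hat f(s)})\le2\,\mathbb E\rho(u,\hat f(s))\le2\sqrt{kD}.$$
Hence $\mathrm{Err}(\tilde f)\le2\Delta+2\sqrt{kD}$, which gives the stated bound. ∎

### B.6 Proof of Theorem 5

Use the $k$ constant tasks and one further task $c:S\to A$. As in Appendix B.1, the constant tasks force $g=g^*$.

Consider a start $u_0$ and actions $a_0,\dots,a_{T-1}$, with trajectory $(u_t)$. Call this pair *bad* if some start $v_0$ has a trajectory under the same actions with $v_t\ne u_t$ and $c(v_t)=c(u_t)$ for all $t\le T$.

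Draw the values of $c$ independently and uniformly. Suppose that $(u_t)$ visits at least $m$ states, and fix a $v_0$ whose trajectory has $v_t\ne u_t$ throughout. The graph with edges $\{u_t,v_t\}$ has $p\ge m$ vertices and none is isolated, so it has at most $p/2$ components. The probability that $c$ is constant on every component is thus at most $k^{-m/2}$. By a union bound over $v_0$ and averaging, we can fix $c$ such that a start from $\mu$ with uniform actions is bad with probability at most $q+|S|k^{-m/2}$.

Now run the neutral self demonstrator for $T$ steps from $s_0\sim\nu_0$. Since $\nu'=\nu_0$, every $s_t$ has law $\nu_0$. Put $u_t=\phi(s_t)$, $v_t=f(s_t)$ and $L=L(f,g)$. We bound three kinds of failure:

- Each step of $(u_t)$ violates $P$ with probability at most $\xi$.
- Each step of $(v_t)$ violates $P$ with probability at most $L$.
- At each time, $c(u_t)\ne c(v_t)$ with probability at most $C(L+\xi)$, as in (3).

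Suppose that none of these occurs and that $u_T\ne v_T$. Determinism then forces $u_t\ne v_t$ for all $t\le T$, so the start and actions are bad. The law of $u_0$ is within $\xi$ of $\mu$, and the actions are independent of it. Therefore
$$\nu_0(f\ne\phi)=\Pr[u_T\ne v_T]\le q+|S|k^{-m/2}+\xi+T(L+\xi)+(T+1)C(L+\xi),$$
which is at most the stated bound. ∎
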